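# Beyond Cross-Doeblin: Sharp Online Meeting Times for Lazy Chains in Multi-Step Off-Policy RL

Claude

*Autonomous unpublished manuscript*

## Abstract

The state-coupled MINT operator of Han et al. (2026) ends a multi-step backup when the behavior trajectory first meets a coupled target trajectory. Its expected horizon is bounded under a one-step cross-Doeblin condition. We determine what can be guaranteed under mixing instead, allowing any coupling that generates the target trajectory online. Consider lazy chains with behavior mixing time at most $\tau$ and kernel total-variation mismatch at most $d$, where $\tau\ge64$ and $0<d\le1/(4\tau)$. In the worst case, the optimal expected meeting time is
$$\min\{\tau^2,1/d\}\,\exp\!\big(\tau\sqrt{d/2}\big)$$
up to universal constant factors. The optimal long-run agreement frequency has worst-case order $\exp(-\tau\sqrt{d/2})$. Couplings that see the future meet in expected time at most $4\tau$ and agree at least half the time. The lower bound holds, in terms of Hellinger distance, for every sufficiently close pair of action distributions, even when all importance ratios are near one. It also shows that MINT's variance bound at the true value function cannot be improved beyond this horizon by any online redesign of the coupling after the first transition.

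## 1 Introduction

A multi-step off-policy backup needs a rule for where to stop. Retrace attenuates the backup with clipped importance ratios [1], while on-policy theory relates a sufficient look-ahead to the mixing of the chain [2]. MINT [3] takes its horizon from a coupling. It simulates a target-policy trajectory beside the observed one and stops when their states agree. The variance of the resulting target is controlled by the meeting time.

The bound on that time in [3] requires the next-state laws of any two states to overlap. Most environments with local dynamics violate this condition, even when they mix quickly. If the chains mix in $\tau$ steps and their kernels differ by $d\ll1/\tau$, their $\tau$-step laws do overlap, so one might expect a horizon of order $\tau$. The usual way to exploit this overlap, however, lets the target trajectory depend on future behavior transitions. MINT's sampling conditions exclude such dependence.

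> *How quickly can a target trajectory meet a behavior trajectory whose future it cannot see?*

For lazy chains with $d\tau\le1/4$, we find the worst-case answer up to constant factors. The critical mismatch is $d\asymp\tau^{-2}$, well below the scale $\tau^{-1}$ at which the stationary laws can separate. At $d=\tau^{-3/2}$, for example, an unrestricted coupling keeps the chains together for a fraction $1-o(1)$ of the time. In our example, every online coupling achieves at most $13\exp(-\tau^{1/4}/\sqrt2)$.

The obstruction is a pursuit. After a separation, the target chain must replay the behavior chain's moves while making up a deficit of about $\tau/2$ moves. A short pursuit needs an unlikely fluctuation in the holding times. A long pursuit needs two different policies to produce the same long action sequence. Balancing these costs gives the exponent $\tau\sqrt{d/2}$.

**Contributions.** For lazy chains whose mismatch is at most a small constant times $1/\tau$, we give (i) an explicit MDP that obstructs every online coupling, for each such pair of action distributions (Theorem 4.1); (ii) a coupling that matches this bound up to constant factors in the worst case over total-variation mismatch, and a second coupling that matches the order of its exponent in Hellinger distance (Theorems 4.2 and 4.4); and (iii) the resulting limits on MINT's horizon and variance (Corollary 4.5).

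## 2 Preliminaries

Consider a finite MDP with reward $r$ and discount $\gamma\in(0,1)$. The behavior policy $\beta$ and target policy $\pi$ induce state kernels $P^\beta$ and $P^\pi$.

### 2.1 Mixing Time and Mismatch

A kernel is *lazy* if all its diagonal entries are at least $1/2$. Its mixing time is at most $\tau$ if, from every state, its $\tau$-step law is within total variation (TV) $1/4$ of the stationary law. Throughout, $\tau$ is a positive integer. Define
$$d_*=\max_s\mathrm{TV}\big(P^\beta(s,\cdot),P^\pi(s,\cdot)\big),\qquad h_*=\max_s\Big(1-\sum_{s'}\sqrt{P^\beta(s,s')P^\pi(s,s')}\Big).$$
The second quantity is a squared Hellinger distance, and $d_*^2/2\le h_*\le d_*$. Our bounds use the function
$$\Lambda(\tau,d):=\min\{\tau^2,1/d\}\,e^{\tau\sqrt{d/2}}.$$

### 2.2 State-Coupled Truncation and Its Horizon

Given $x=(s_0,a_0)$, MINT draws $S_1^\beta$ from the environment. It then draws $S_1^\pi$ from its conditional law under a maximal coupling of $P^\beta(s_0,\cdot)$ and $P^\pi(s_0,\cdot)$. Later transitions are also coupled maximally, one step at a time.

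Let $T_{\beta,\pi}$ be the first time $t\ge1$ with $S_t^\beta=S_t^\pi$, and let $\delta_t$ be the temporal-difference error at $Q^\pi$. For $\lambda\in[0,1]$, put $\hat\Delta=\sum_{t<T_{\beta,\pi}}(\gamma\lambda)^t\delta_t$. Lemma 3.3 of [3] gives
$$\operatorname{Var}_x(\hat\Delta)=\sum_{t\ge0}(\gamma\lambda)^{2t}\,\mathbb E_x\big[\mathbf 1\{T_{\beta,\pi}>t\}\delta_t^2\big]\le C^2\min\{\mathbb E_xT_{\beta,\pi},H\},\tag{1}$$
where $C=\|r\|_\infty+(1+\gamma)\|Q^\pi\|_\infty$ and $H=(1-\gamma^2\lambda^2)^{-1}$. The proof needs only that $\delta_t$ has mean zero given the joint history and the current action.

The *cross-Doeblin condition* requires $\mathrm{TV}(P^\beta(s,\cdot),P^\pi(s',\cdot))\le1-\rho$ for all $s,s'$. It yields $\mathbb E_xT_{\beta,\pi}\le1+1/\rho$ [3, Theorem B.7]. It also yields long-run disagreement at most $d_*/(d_*+\rho)$ [3, Lemma B.2; 4, Theorem 9].

## 3 Online Couplings

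We first define the admissible couplings, then describe the hard MDP and the coupling that matches it.

**Definition 3.1 (Online coupling).** Let $X$ be a $P^\beta$-chain from $s$ and $Y$ a $P^\pi$-chain from $s'$. Their coupling is *online* if
$$\Pr(X_{t+1}=\cdot\mid X_{0:t},Y_{0:t})=P^\beta(X_t,\cdot)\qquad\text{for all }t.$$
Its meeting time and agreement frequency are
$$T=\inf\{t\ge0:X_t=Y_t\},\qquad \mathsf A=\liminf_{n\to\infty}\frac1n\sum_{t<n}\Pr(X_t=Y_t).$$

Equivalently, $Y_t$ can be drawn from $(X_{0:t},Y_{0:t-1})$ and independent randomness. The simulator may know the model, remember the whole past, and plan its own future moves.

An *online variant of MINT* keeps the first transition of Section 2.2. Given the history up to time 1, it continues with any online coupling from $(S_1^\beta,S_1^\pi)$, generated as just described. The conditional laws of behavior actions and transitions are unaffected, so (1) remains valid. MINT's own coupling is one such variant.

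**Table 1. Guarantees for mismatch $d_*\le d$.** The last row is a worst case over chains and starting pairs, for $\tau\ge64$.

| Hypothesis | Coupling | $\mathbb ET$ | $\mathsf A$ |
|---|---|---|---|
| Cross-Doeblin [3, 4] | Stepwise maximal | $\le1/\rho$ | $\ge1/(1+d/\rho)$ |
| Mixing, $d\tau\le1/4$ | May see the future | $\le4\tau$ | $\ge1/(1+4d\tau)$ |
| Mixing, lazy, $d\tau\le1/4$ | Best online | $\Theta(\Lambda(\tau,d))$ | $\Theta(e^{-\tau\sqrt{d/2}})$ |

### 3.1 The Tagged-Sum MDP

Fix a finite action set $\mathcal A$ and $\tau\ge64$. Set
$$k=\lfloor\tau/2-\sqrt\tau\rfloor,\qquad m=k-1.$$
Choose an even integer $R$, put $L=R^2|\mathcal A|$, and choose a prime $p>Lk$ with $p\equiv1\pmod L$. Index the $L$ cosets of the $L$-th powers in $\mathbb F_p^\times$ as $U_{c,a,c'}$, where $a\in\mathcal A$ and $c,c'\in\{1,\dots,R\}$. Write $\phi(u)=(u,u^2,\dots,u^k)$.

A state is a pair $(z,c)$, with *position* $z\in\mathbb F_p^k$ and *tag* $c\in\{1,\dots,R\}$. Under action $a$, the state *holds* with probability $1/2$. Otherwise it *moves* to $(z+\phi(u),c')$, where $c'$ is a uniform tag and the *label* $u$ is uniform in $U_{c,a,c'}$.

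For a multiset $B$ of labels, let $\Phi(B)=\sum_{u\in B}\phi(u)$. A vector is *near* if it equals $\Phi(B)$ with $|B|\le m$, and *far* otherwise. A pair of states is near or far according to the behavior position minus the target position.

The positions force the target chain to reproduce the behavior chain's labels before they can meet. The tags force it to do so in the same order.

### 3.2 The Pursuit Coupling

Suppose both kernels are lazy, $P^\beta$ has mixing time at most $\tau$, and $d_*\le d\le1/(4\tau)$. There are then kernels $K,K^\beta,K^\pi$ such that
$$P^\beta=\tfrac12I+(\tfrac12-d)K+dK^\beta,\qquad P^\pi=\tfrac12I+(\tfrac12-d)K+dK^\pi.\tag{2}$$
We regard each behavior step as a hold, a *shared* jump, or a *private* jump, according to these three terms. Also, for all $s,s'$,
$$\mathrm{TV}\big((P^\beta)^\tau(s,\cdot),(P^\pi)^\tau(s',\cdot)\big)\le\tfrac12+d\tau\le\tfrac34.\tag{3}$$

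**Algorithm 1. One round of pursuit.**

1. **Wait.** Run the chains independently for $\tau$ steps.
2. **Link.** Let $\mu=(P^\beta)^\tau(X_0,\cdot)$ and $\nu=(P^\pi)^\tau(Y_\tau,\cdot)$. By (3), write $\mu=\frac14\varrho+\frac34\mu'$ and $\nu=\frac14\varrho+\frac34\nu'$ with probability laws $\varrho,\mu',\nu'$. Declare the round *linked* with probability $\varrho(X_\tau)/(4\mu(X_\tau))$. Set $Y_{2\tau}=X_\tau$ if linked, and draw $Y_{2\tau}\sim\nu'$ otherwise. Fill in $Y_{\tau:2\tau}$ as a $P^\pi$-path conditioned on its endpoints. An unlinked round fails at time $2\tau$.
3. **Replay.** The *backlog* consists of the jumps of $X$ after time $\tau$ that $Y$ has not replayed. After time $2\tau$, $Y$ holds whenever $X$ jumps. Whenever $X$ holds, $Y$ takes the oldest jump in the backlog. If that jump is shared, $Y$ copies it. If it is private, $Y$ draws from $K^\pi$ and the round fails.
4. **Stop.** During replay, the round succeeds as soon as the backlog is empty. It fails if the backlog reaches size $2\tau$.

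Rounds are repeated until one succeeds, at which time $X=Y$. The chains then use the same holds and shared jumps until a private jump occurs. At that step they use $K^\beta$ and $K^\pi$, and the rounds resume.

## 4 Theoretical Analysis

All proofs are in Appendix B.

**Theorem 4.1 (Lower bound for each pair of policies).** *Let $\beta\ne\pi$ be distributions on a finite action set, used in every state, and put $h=\frac12\big(1-\sum_a\sqrt{\beta(a)\pi(a)}\big)$. Suppose $\tau\ge64$ and $h\tau\le1/4$. For suitable $R$ and $p$, the tagged-sum MDP has the following properties.*

**(i) Mixing.** *Both chains are lazy, have the uniform stationary law, and have mixing time at most $\tau$. Moreover, $h_*=h$ and $d_*=\frac12\mathrm{TV}(\beta,\pi)$.*

**(ii) Meeting.** *Far pairs exist, and every online coupling from a far pair satisfies*
$$\Pr\big(T>10^{-5}\Lambda(\tau,h)\big)\ge\tfrac12.$$

**(iii) Agreement.** *Every online coupling, from any pair, satisfies*
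$$\limsup_{t\to\infty}\Pr(X_t=Y_t)\le13\,e^{-\tau\sqrt{h/2}}.$$

**Theorem 4.2 (Upper bound in total variation).** *Suppose both kernels are lazy, $P^\beta$ has mixing time at most $\tau$, and $d_*\le d$, where $0<d\le1/(4\tau)$. The pursuit coupling is online, and from every pair it satisfies*
$$\mathbb ET\le28\,\Lambda(\tau,d),\qquad \mathsf A\ge\frac1{1+28\,d\,\Lambda(\tau,d)}.$$

The policies
$$\beta=(1-2d,\;2d,\;0),\qquad\pi=(1-2d,\;0,\;2d)\tag{4}$$
give $h_*=d_*=d$ in Theorem 4.1. Since $d\Lambda(\tau,d)\le e^{\tau\sqrt{d/2}}$, the two theorems match.

**Corollary 4.3 (Sharp worst-case law).** *Let $\tau\ge64$ and $0<d\le1/(4\tau)$. With the outer extremum over all starting pairs and all kernels allowed in Theorem 4.2,*
$$5\cdot10^{-6}\le\frac{\sup\,\inf_{\rm online}\mathbb ET}{\Lambda(\tau,d)}\le28,\qquad \frac1{29}\le\frac{\inf\,\sup_{\rm online}\mathsf A}{e^{-\tau\sqrt{d/2}}}\le13.$$

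The policies in (4) have different supports, but the obstruction does not depend on this. Take $\beta=(\frac{1+\varepsilon}2,\frac{1-\varepsilon}2)$ and $\pi=(\frac{1-\varepsilon}2,\frac{1+\varepsilon}2)$ with $\varepsilon=\tau^{-3/4}$. All importance ratios tend to one as $\tau\to\infty$, yet Theorem 4.1 forces $\mathbb ET=\Omega(e^{\tau^{1/4}/\sqrt8})$.

For such smooth perturbations, $h_*$ is much smaller than $d_*$. The next theorem shows that the smaller quantity governs the exponent.

**Theorem 4.4 (Upper bound in Hellinger distance).** *There is a universal constant $C_0$ with the following property. Suppose both kernels are lazy, $P^\beta$ has mixing time at most $\tau$, and $h_*\le h$, where $0<h\le1/(96\tau)$. Then from every pair some online coupling satisfies*
$$\mathbb ET\le C_0\,\tau^2\exp(C_0\tau\sqrt h).$$

Within this range, Theorems 4.1 and 4.4 locate two thresholds. The worst-case optimal meeting time is $O(\tau^2)$ exactly when $h=O(\tau^{-2})$. It is polynomial in $\tau$ exactly when $h=O(\tau^{-2}\log^2\tau)$.

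**Corollary 4.5 (MINT horizon and variance).** *Let $\tau\ge64$, $0<d\le1/(4\tau)$, and $\Lambda=\Lambda(\tau,d)$.*

**(i)** *Under the hypotheses of Theorem 4.2, the online variant of MINT that uses pursuit satisfies, for every $x$,*
$$\mathbb E_xT_{\beta,\pi}\le1+28\Lambda,\qquad \operatorname{Var}_x(\hat\Delta)\le C^2\min\{1+28\Lambda,H\}.$$

**(ii)** *Some instance satisfying these hypotheses has $C\le3$ and a pair $x$ with $\beta(a_0\mid s_0)>0$ at which every online variant satisfies*
$$\Pr\nolimits_x(T_{\beta,\pi}>10^{-5}\Lambda)\ge\tfrac14,\qquad \operatorname{Var}_x(\hat\Delta)\ge\tfrac{3\gamma^2}{32}\min\{10^{-5}\Lambda,H\}.$$

**Roles of the assumptions.** Without laziness, no bound in terms of $\tau$ and $d$ is possible. Remove the holds from the tagged-sum MDP. The target can then never gain a move, and Lemma B.1 makes $\Pr(T\le n)$ from a far pair arbitrarily small for any fixed $n$.

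A restriction on $d\tau$ is also necessary. On $\{0,1\}$, let the behavior chain move from 1 to 0 with probability $d\le1/2$, let the target move from 0 to 1 with probability $d$, and let both otherwise hold. They mix within $\tau$ steps when $d\tau\ge\ln4$, but never meet from $(0,1)$.

**Scope.** These are worst-case results with no restriction on the number of states, and the hard MDP is very large. Both upper bounds use the transition model. The constant in the exponent is sharp in Corollary 4.3, while Theorem 4.4 matches only its order. The lower bounds require the target states to be generated online, as in the joint sampling conditions of [3]. They do not concern MINT's action-level surrogate, which simulates no second trajectory.

## 5 Related Work

The closest results are those of Johndrow and Mattingly [4], on which the horizon analysis of [3] builds. They couple nearby chains under a one-step cross-Doeblin condition, analyze alternating periods of agreement and disagreement, and show that their averaged TV bound is sharp in that setting. We use the same alternation. For lazy chains with $d\tau\le1/4$, Corollary 4.3 identifies $\Lambda(\tau,d)$ as the replacement for $1/\rho$.

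For a single kernel, the maximal couplings of Griffeath [5] and Pitman [6] attain the coupling inequality but generally use the future. Couplings in which *both* chains remain Markov given the joint past can be inefficient [7, 8], and Moulos [9] characterizes the best such coupling by dynamic programming. Definition 3.1 constrains only the behavior chain. It is the causality condition of causal optimal transport [10]. We know of no published bound that determines how its cost depends on mixing and kernel mismatch together.

Several ingredients are classical. Closing a lag through a random walk of clock differences is Ornstein's coupling idea [11], and it accounts for the factor $\tau^2$. Delayed imitation appears in the examples of Hirscher and Martinsson [12]. Maximal agreement couplings keep two processes together for as long as possible [13, 14]; our Hellinger bound uses an online rejection version of this idea. Sets with distinct short sums go back to Bose and Chowla [15], and Chung [16] used character-sum bounds to build rapidly mixing algebraic graphs.

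## 6 Conclusion

Mixing can replace one-step overlap in the analysis of meeting-time truncation, but only at a price. For lazy chains with $d\tau\le1/4$, the worst-case horizon is $\min\{\tau^2,1/d\}e^{\tau\sqrt{d/2}}$ up to constants, and no online coupling does better. The exponential factor persists when the two policies have the same stationary law and importance ratios near one. The exact constant in the exponent for an arbitrary fixed pair of policies remains open.

## A Notation and Background

**Hellinger affinity.** For probability laws $\mu,\nu$, let $\mathrm{Aff}=\sum\sqrt{\mu\nu}$. Then $1-\mathrm{Aff}\le\mathrm{TV}(\mu,\nu)\le\sqrt{2(1-\mathrm{Aff})}$. In particular, coupled samples agree with probability at most $\mathrm{Aff}$. Suppose two kernels have Hellinger mismatch at most $h$. Summing out one step at a time shows that their $n$-step path laws from a common state have affinity at least $(1-h)^n$. Hence these path laws satisfy
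$$\mathrm{TV}\le\sqrt{2nh}.\tag{5}$$

**Ville's inequality.** A nonnegative supermartingale satisfies $\Pr(\sup_jM_j\ge y)\le\mathbb EM_0/y$.

**Weil's bound** [17, Theorem 5.38]. If $f\in\mathbb F_p[v]$ has degree $n$ with $1\le n<p$, then $\big|\sum_{v\in\mathbb F_p}e^{2\pi if(v)/p}\big|\le(n-1)\sqrt p$.

**Unique short sums.** The map $\Phi$ is injective on multisets of at most $k$ labels. To see this, pad a multiset with zeros to size $k$. Since $p>k$, Newton's identities recover its elementary symmetric polynomials from its first $k$ power sums, and these determine the multiset. We write $+$ for multiset union.

## B Proofs

In Sections B.1–B.3, $X$ and $Y$ are the chains of Theorem 4.1. We choose $R$ large and then $p$ large, which Dirichlet's theorem permits.

### B.1 Mixing in the Tagged-Sum MDP (Theorem 4.1(i))

A move changes the first coordinate of the position by its nonzero label. The label determines the action, the old tag, and the new tag. Thus the state path determines the *type* of each step: a hold, or a move with action $a$.

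The types of $X$ are i.i.d., with probabilities $1/2$ and $\beta(a)/2$. The same holds for $Y$ with $\pi$ in place of $\beta$. Given the type, the transition does not depend on the policy. This proves laziness and the formulas for $d_*$ and $h_*$. The uniform law is stationary because a uniform position stays uniform under an independent translation and new tags are uniform.

A uniform label in a coset can be written as $u_0v^L$, with $v$ uniform in $\mathbb F_p^\times$. For $\xi\in\mathbb F_p^k\setminus\{0\}$, the polynomial $v\mapsto\xi\cdot\phi(u_0v^L)$ is nonconstant and has degree at most $Lk$. By Weil's bound, each nontrivial Fourier coefficient of the increment has modulus at most
$$\frac{(Lk-1)\sqrt p+1}{p-1}\le\frac{2Lk}{\sqrt p}.$$

Condition on the types and tags of $\tau$ steps. The labels are then independent. If there are at least $k+1$ moves, Cauchy–Schwarz and Parseval bound the distance of the final position from uniform by
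$$4\,\mathrm{TV}^2\le p^k(2Lk/\sqrt p)^{2k+2}=(2Lk)^{2k+2}/p.$$
Given the types alone, the final tag is uniform. By Hoeffding's inequality, there are at most $k$ moves with probability at most $e^{-2}<1/4$. Both mixing times are therefore at most $\tau$ for large $p$. ∎

### B.2 A Meeting Requires a Catch-Up Interval

The *action word* of a chain on an interval lists the actions of its moves in order. Call $(t_1,t]$ a *catch-up interval* if, on that interval, $Y$ makes exactly $m$ more moves than $X$ and the action word of $X$ is a suffix of that of $Y$.

**Lemma B.1.** *Fix an online coupling and a window $[t_0,t_0+n]$. Outside an event of probability at most*
$$\eta_n:=\frac{nL}{p-1}+\frac{n^2}{R},$$
*the following holds at each time $t$ in the window with $X_t=Y_t$. If the pair was far at some time in $[t_0,t]$, then there is a catch-up interval $(t_1,t]$ with $t_1\ge t_0$. Otherwise, the action word of $X$ on $(t_0,t]$ is a suffix of that of $Y$.*

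*Proof.* Let $Z_i$ be the position of $X_i$ minus that of $Y_i$. Let $A_i^X$ and $A_i^Y$ be the multisets of labels used at step $i$; each has size at most one.

**The exceptional event.** If $Z$ is far, at most one label $u$ makes $Z+\phi(u)$ near. Indeed, suppose $Z+\phi(u)=\Phi(B)$ and $Z+\phi(u')=\Phi(B')$, with $u\ne u'$ and $|B|,|B'|\le m$. Injectivity gives $B+\{u'\}=B'+\{u\}$. Then $u\in B$, so $Z$ is near, a contradiction.

Call step $i$ *lucky* if $Z_{i-1}$ is far and $Z_{i-1}+\Phi(A_i^X)$ is near. Because the coupling is online, a step is lucky with probability at most $L/(p-1)$. The new tags of $Y$ are i.i.d. uniform, so they repeat within the window with probability at most $n^2/R$. We exclude lucky steps and such repetitions.

**Entering the near set.** If the pair was far at some time in $[t_0,t]$, let $t_1-1$ be the last such time. Otherwise let $t_1=t_0$. For $t_1\le i\le t$, write $Z_i=\Phi(B_i)$ with $|B_i|\le m$. In the first case,
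$$Z_{t_1-1}+\Phi(A^X_{t_1})=\Phi(B_{t_1}+A^Y_{t_1}).$$
If $|B_{t_1}|<m$, the right side is near and the step is lucky. Hence $|B_{t_1}|=m$.

**Matching the labels.** For $t_1<i\le t$, injectivity gives $B_i+A_i^Y=B_{i-1}+A_i^X$. Also $B_t$ is empty. Summing over $i$,
$$\sum_{t_1<i\le t}A_i^Y=B_{t_1}+\sum_{t_1<i\le t}A_i^X.$$
So $Y$ makes $|B_{t_1}|$ more moves than $X$ and uses every label of $X$.

**Matching the order.** If $X$ makes no move, there is nothing more to prove. Otherwise the last labels of $X$ and $Y$ have the same new tag, because $X_t=Y_t$. Only one label of $Y$ has that new tag, so the two labels coincide. Their old tags then coincide, and these are the new tags of the preceding moves. Induction backwards shows that the labels of $X$ form a suffix of those of $Y$. The same follows for the actions. ∎

Injectivity also shows that
$$\phi(u)-\phi(v)\text{ is far for any two distinct labels }u,v,\tag{6}$$
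since otherwise $\{u\}=B+\{v\}$ for some $B$. In particular, far pairs exist.

### B.3 Catch-Up Intervals Are Rare (Theorem 4.1(ii)–(iii))

We show that a catch-up interval forces an unlikely event for one of the two chains separately. The remaining estimates therefore use only the marginal laws.

Put $\epsilon=\sqrt{2h}$, $\omega=1+\epsilon$, and $g=\tau\epsilon/2=\tau\sqrt{h/2}$. Since $\tau\ge64$, we have $m\ge\tau/2-\sqrt\tau-2\ge\tau/3$. Using $\tau\epsilon^2\le1/2$ and $\ln\omega\ge\epsilon-\epsilon^2/2$,
$$(m-1)\ln\omega\ge g-\epsilon(\sqrt\tau+3)-\tau\epsilon^2/4\ge g-\ln4.\tag{7}$$

**Two scores.** Let $w(a)=\sqrt{\pi(a)/\beta(a)}$ on the support of $\beta$, and $w'(a)=\sqrt{\beta(a)/\pi(a)}$ on the support of $\pi$. Then
$$\mathbb E_\beta w=\mathbb E_\pi w'=1-\epsilon^2,\qquad\mathbb E_\beta w^2\le1,\qquad\mathbb E_\pi w'^2\le1.$$
On a catch-up interval, let $S_X$ be the number of holds minus moves of $X$. Let $S_Y$ be the number of moves minus holds of $Y$. Then $S_X+S_Y=2m$. Define
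$$F=\omega^{S_X}\prod_{\text{moves of }X}w(a),\qquad G=\omega^{S_Y}\prod_{\substack{\text{moves of }Y\\\text{after its first }m}}w'(a).$$
The products run over the same action word, so $FG=\omega^{2m}$. Consequently,
$$F\ge\omega^m\quad\text{or}\quad G\ge\omega^m.\tag{8}$$

**The behavior score.** The score $F$ is a product of i.i.d. factors $f_i$, equal to $\omega$ at a hold and $w(a)/\omega$ at a move. Since $\omega-\omega^{-1}\le2\epsilon$,
$$\mathbb Ef_i=\frac\omega2+\frac{1-\epsilon^2}{2\omega}=1,\qquad\mathbb Ef_i^2\le\frac{\omega^2+\omega^{-2}}2\le1+2\epsilon^2.$$
Let $F_i^*=\sup_{t\ge i-1}\prod_{l=i}^tf_l$. Then $F_i^*\ge f_iF_{i+1}^*$, and Ville's inequality gives $\Pr(F_i^*\ge y)\le1/y$.

**The target score.** Index the moves of $Y$ in order. Let $a_l$ be the action of move $l$, and $N_l$ the number of holds immediately before it. All these variables are independent, and $\Pr(N_l=j)=2^{-j-1}$. For $v\ge1$,
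$$\mathbb E\,v^{1-N_l}=1+\frac{(v-1)^2}{2v-1}.$$
This lies in $[1,1+\epsilon^2]$ for $v=\omega$ and is at most $1+4\epsilon^2$ for $v=\omega^2$. Define
$$G_{i,j}=\prod_{l=i+1}^{i+m+j-1}\omega^{1-N_l}\prod_{l=i+m}^{i+m+j-1}w'(a_l),\qquad G_i^*=\sup_{j\ge0}G_{i,j}.$$
If the moves of $Y$ in a catch-up interval are $i,\dots,i+m+j-1$, then $G\le\omega G_{i,j}$.

For fixed $i$, the sequence $G_{i,j}$ is a supermartingale in $j$, since each new factor has mean at most $(1+\epsilon^2)(1-\epsilon^2)$. Its initial mean is at most $(1+\epsilon^2)^m\le e^{1/4}<2$. Hence $\Pr(G_i^*\ge y)\le2/y$. Also,
$$G_i^*\ge\omega^{1-N_{i+1}}w'(a_{i+m})\,G_{i+1}^*.$$

A union bound over individual starting indices would lose a factor of order $1/h$. We avoid this with the argument behind Ottaviani's maximal inequality.

**Lemma B.2.** *Let $\Theta_1,\Theta_2,\dots$ be independent. Let $\psi_i\ge0$ depend only on $\Theta_i$, and let $\Psi_i\ge0$ depend only on $(\Theta_l)_{l\ge i}$. Suppose that, for all $i$ and all $y>0$,*
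$$\Psi_i\ge\psi_i\Psi_{i+1},\quad\Pr(\Psi_i\ge y)\le\frac2y,\quad\mathbb E\psi_i\ge1-\epsilon^2,\quad\mathbb E\psi_i^2\le1+4\epsilon^2.$$
*Then $\Pr(\max_{i\le n}\Psi_i\ge y)\le8(60\epsilon^2n+1)/y$.*

*Proof.* Let $b=\lfloor1/(60\epsilon^2)\rfloor$. For $0\le l\le b$, the product $\Pi_l=\psi_i\cdots\psi_{i+l-1}$ satisfies
$$\mathbb E(\Pi_l-1)^2\le e^{4\epsilon^2l}-1+2\epsilon^2l\le\tfrac18.$$
Thus $\Pr(\Pi_l\ge1/2)\ge1/2$. The event that $l$ is the largest index in $[0,b]$ with $\Psi_{i+l}\ge y$ is independent of $\Pi_l$. Together with $\Pi_l\ge1/2$, it implies $\Psi_i\ge y/2$. Summing over these disjoint events,
$$\tfrac12\Pr\Big(\max_{0\le l\le b}\Psi_{i+l}\ge y\Big)\le\frac4y.$$
At most $60\epsilon^2n+1$ blocks of length $b+1$ cover $\{1,\dots,n\}$. ∎

**Proof of (ii).** Start from a far pair. By Lemma B.1, outside an event of probability $\eta_n$, a meeting by time $n$ requires a catch-up interval in $[0,n]$.

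Apply Lemma B.2 to $F_i^*$, with $\Theta_i$ the type of step $i$ of $X$. Apply it also to $G_i^*$, with $\Theta_i=(N_{i+1},a_{i+m})$. Taking $y=\omega^{m-1}$ and using (7) and (8),
$$\Pr(T\le n)\le\eta_n+64(120hn+1)e^{-g}.\tag{9}$$

There is a second bound. One of $S_X,S_Y$ is at least $m$, and each is an increment of a simple symmetric random walk. One of these walks must therefore reach absolute value at least $m/2$ by time $n$. Kolmogorov's inequality gives
$$\Pr(T\le n)\le\eta_n+8n/m^2\le\eta_n+72n/\tau^2.\tag{10}$$

Take $n=\lfloor10^{-5}\Lambda(\tau,h)\rfloor$. If $e^g\ge640$, then $\Lambda\le e^g/h$ makes (9) at most $\eta_n+0.18$. Otherwise $\Lambda\le640\tau^2$, and (10) is at most $\eta_n+0.47$. Choosing $R$ and $p$ so that $\eta_n\le0.03$ proves the claim. ∎

**Proof of (iii).** Let $n$ be a multiple of 4 and let $t\ge n$. Extend each sequence of types to negative times by independent copies, and read it backwards from $t$.

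By Ville's inequality, some interval ending at $t$ has $F\ge\omega^m$ with probability at most $\omega^{-m}$. For $Y$, let $a'_l$ be the action of the $l$-th move in this reversed order, and let $N'_l$ count the holds read immediately before it. A catch-up interval ending at $t$ on which $X$ makes $j$ moves satisfies
$$G\le\prod_{l\le j+m}\omega^{1-N_l'}\prod_{l\le j}w'(a_l').$$
The right side is a supermartingale in $j$ with initial mean below 2. By (7) and (8), a catch-up interval ends at $t$ with probability at most $3\omega^{-m}\le12e^{-g}$.

Now apply Lemma B.1 to $[t-n,t]$. In its second case, either $X$ makes fewer than $n/4$ moves, or the last $n/4$ move actions of the two chains agree. These events have probabilities at most $e^{-n/8}$ and $(1-2h)^{n/4}$, by Hoeffding's inequality and the affinity bound. Therefore
$$\Pr(X_t=Y_t)\le12e^{-g}+e^{-n/8}+(1-2h)^{n/4}+\eta_n.$$
Choose $n$, then $R$, then $p$ so that the last three terms sum to at most $e^{-g}$. Taking $R$ and $p$ large enough also meets the requirements of (i) and (ii). ∎

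### B.4 Proof of Theorem 4.2

A *round* is a pair of paths run until an almost surely finite time $\sigma\ge1$. Call it *valid* if $\sigma$ is a stopping time for two filtrations $\mathcal F$ and $\mathcal F'$ such that:

- **(a)** both paths are $\mathcal F$-adapted, and on $\{\sigma>t\}$ the law of $X_{t+1}$ given $\mathcal F_t$ is $P^\beta(X_t,\cdot)$;
- **(b)** $Y$ is $\mathcal F'$-adapted, and on $\{\sigma>t\}$ the law of $Y_{t+1}$ given $\mathcal F'_t$ is $P^\pi(Y_t,\cdot)$.

**Lemma B.3.** *Running valid rounds consecutively, each with fresh randomness, produces an online coupling.*

*Proof.* Condition (a) gives the law of $X$ and the online property. For the law of $Y$, fix a function $f$ of $y_{0:n}$. Let $f_t(y_{0:t})$ be its conditional expectation under the $P^\pi$ path law, with $f_t=f$ for $t\ge n$. Condition on everything before a round. By (b) and optional stopping, the expectation of $f_t(Y_{0:t})$ at the end of the round equals its value at the start. After $n$ rounds, at least $n$ steps have elapsed. Hence $\mathbb Ef(Y_{0:n})=f_0(Y_0)$. ∎

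**Validity of pursuit.** After time $\tau$, generate $X$ from fair coins that decide when it jumps, and from an independent sequence of jumps started at $X_\tau$. Each jump is marked private with probability $2d$, independently of the previous jumps. Condition (a) holds when $\mathcal F_t$ contains everything drawn by time $t$, including the planned segment $Y_{\tau:2\tau}$. Indeed, $Y$ replays only jumps that have already occurred.

For (b), $X_\tau$ is independent of $Y_{0:\tau}$. Given $Y_{0:\tau}$, the round is therefore linked with probability $1/4$, and $Y_{2\tau}$ has law $\nu$. Thus $Y_{0:2\tau}$ is a $P^\pi$-path.

For $t<2\tau$, let $\mathcal F'_t$ be generated by $Y_{0:t}$. For $t\ge2\tau$, add the link indicator, the coins up to time $t$, and the marks of the jumps already replayed. The backlog size is adapted to $\mathcal F'$, and $\sigma$ is a stopping time. During replay, the next unreplayed jump starts at $Y_t$, and neither its mark nor its destination has been revealed. Hence $Y$ holds with probability $1/2$, uses $K$ with probability $1/2-d$, and uses $K^\pi$ with probability $d$. By (2), this proves (b).

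Each step taken together after a success is a valid round of length one.

**Success probability.** Put $\epsilon=\sqrt{2d}$ and $g=\tau\epsilon/2$. The initial backlog size is $\mathrm{Bin}(\tau,1/2)$, independently of linking. During replay, the size rises by one with probability $1/2$, falls by one with probability $1/2-d$, and is killed with probability $d$.

The functions $\ell\mapsto(1\pm\epsilon)^\ell$ are harmonic for this killed walk. With $\theta=(1-\epsilon)/(1+\epsilon)$, the success probability from $\ell\le\tau$ is therefore
$$(1-\epsilon)^\ell\,\frac{1-\theta^{2\tau-\ell}}{1-\theta^{2\tau}}\ge\frac{(1-\epsilon)^\ell}{1+\theta^\tau}\ge\frac{(1-\epsilon)^\ell}2.$$
Average over $\ell$ and include the link probability. Since $\ln(1-v)\ge-v-v^2$ for $0\le v\le1/2$, a round succeeds with probability at least
$$\tfrac18(1-\epsilon/2)^\tau\ge\tfrac18e^{-g-d\tau/2}\ge\tfrac18e^{-g-1/8}.$$

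**Duration.** Killing bounds the mean replay time by $1/d$. Treating a killing step as a downward step also bounds the replay time by the exit time of a simple symmetric walk from $(0,2\tau)$, whose mean is at most $\tau^2$. A round thus has mean length at most
$$2\tau+\min\{\tau^2,1/d\}\le3\min\{\tau^2,1/d\}.$$
The joint law of a round's length and outcome does not depend on its starting states. By Wald's identity, the mean time to the first success is at most $24e^{1/8}\Lambda(\tau,d)\le28\Lambda(\tau,d)$.

**Agreement.** Each success begins an agreement period of mean length $1/d$. The lengths of the pursuit and agreement periods form i.i.d. cycles. The renewal-reward theorem gives
$$\mathsf A\ge\frac{1/d}{1/d+28\Lambda(\tau,d)}.\qquad∎$$

**Couplings that see the future.** By (3), the endpoints of two $\tau$-step paths can be matched with probability $1/4$. Fill in each path conditionally on its endpoints, and repeat. The mean time to success is $4\tau$. Agreement periods of mean length $1/d$ need only $d_*\le d$, so the same renewal argument gives the second row of Table 1.

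### B.5 Proof of Theorem 4.4

Copying jumps by one-step maximal couplings can fail at a rate of order $d_*$. We instead decide whether to copy from the likelihood ratio of an entire prefix.

**Jump kernels.** Write $P^\beta=\frac14I+\frac34\hat P^\beta$, and likewise for $\pi$. For $a,b\ge1/2$,
$$\big(\sqrt{a-1/4}-\sqrt{b-1/4}\big)^2\le2\big(\sqrt a-\sqrt b\big)^2.$$
Since $1-\mathrm{Aff}=\frac12\sum(\sqrt\mu-\sqrt\nu)^2$, the Hellinger mismatch of $\hat P^\beta$ and $\hat P^\pi$ is at most $8h/3\le3h$. Put $l=\lfloor1/(96h)\rfloor\ge1/(192h)$. By (5), their $l$-step path laws $\mathsf p$ and $\mathsf q$ from a common state satisfy $\mathrm{TV}(\mathsf p,\mathsf q)\le1/4$.

**Online copying.** Let $U$ have law $\mathsf p$. Call a prefix *good* if it and all its initial segments satisfy $\mathsf q\ge\mathsf p/2$. Toss one fair coin. On heads, set $V_i=U_i$ for as long as $U_{0:i}$ is good. The probability of producing $v_{0:i}$ by copying is
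$$\mathsf m(v_{0:i})=\tfrac12\,\mathsf p(v_{0:i})\,\mathbf 1\{v_{0:i}\text{ is good}\}\le\mathsf q(v_{0:i}).$$
Whenever step $i$ is not copied, use fresh randomness to draw $V_i=v$ with probability proportional to $(\mathsf q-\mathsf m)(V_{0:i-1},v)$.

Suppose inductively that $V_{0:i-1}$ has its law under $\mathsf q$. The probability that it equals $v_{0:i-1}$ and step $i$ is not copied is
$$\mathsf q(v_{0:i-1})-\sum_v\mathsf m(v_{0:i-1},v).$$
This is exactly the normalizing constant of the draw. Hence $V_{0:i}$ has law $\mathsf m+(\mathsf q-\mathsf m)=\mathsf q$.

Let $E$ be the set of $l$-step paths that are not good. Splitting at the first violation gives $\mathsf q(E)\le\mathsf p(E)/2$. Therefore $\mathsf p(E)\le2\,\mathrm{TV}(\mathsf p,\mathsf q)\le1/2$, and the whole block is copied with probability at least $1/4$.

Repeat this block by block, continuing independently after a block in which the paths differ. We obtain a $\hat P^\beta$-chain $U$ and a $\hat P^\pi$-chain $V$ such that $V_i$ depends only on $U_{0:i}$ and independent randomness, and
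$$\Pr(U_{0:n}=V_{0:n})\ge4^{-\lceil n/l\rceil}\ge4^{-1-192hn}.\tag{11}$$

**The round.** Set $j=\lceil\tau\sqrt h\rceil$, $b=\lceil\tau/j\rceil$, and $n=6jb^2$. Then $1\le j\le\tau$ and $n\le24\tau^2/j$. Each round has the fixed length $2\tau+n\le26\tau^2$.

By (5), the left side of (3) is at most $\frac12+\sqrt{2h\tau}\le\frac34$. We may therefore use the first two stages of Algorithm 1. If the round is unlinked, finish it with independent steps.

If it is linked, start $U$ and $V$ at $X_\tau=Y_{2\tau}$. Take two independent Bernoulli$(3/4)$ clocks, independent of $(U,V)$. From time $\tau$, the first clock advances $X$ along $U$. From time $2\tau$, the second advances $Y$ along $V$. Once their indices first agree, at or after time $2\tau$, draw all remaining jumps of $Y$ freshly from $\hat P^\pi$.

Until then, $Y$ needs only entries of $U$ that $X$ has already reached, so (a) holds. Given both clocks, the index at which $Y$ switches to fresh jumps is fixed, so its jump sequence is a $\hat P^\pi$-chain. This remains true given everything drawn by time $\tau$. Thus $Y$ is a $P^\pi$-path throughout the round, and (b) holds for its natural filtration.

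**Success probability.** At time $2\tau$, the difference of the indices is at most $\tau$. It then changes by $+1$ and by $-1$ with probability $3/16$ each. The time to move a distance $b$ has mean $8b^2/3$. By Markov's inequality and symmetry, the difference falls by $b$ within $6b^2$ steps with probability at least $1/4$. It therefore reaches zero within $n$ steps with probability at least $4^{-j}$.

This event is independent of the event in (11), and together they force a meeting in a linked round. Since $j\le1+\tau\sqrt h$ and $hn\le24\tau\sqrt h$, each round contains a meeting with conditional probability at least
$$4^{-2-j-192hn}\ge4^{-3-4609\tau\sqrt h}.$$
Repeating rounds and applying Lemma B.3 proves the theorem. ∎

### B.6 Proof of Corollary 4.5

Part (i) follows from $T_{\beta,\pi}=1+T$, Theorem 4.2, and (1).

**Horizon.** For (ii), use the tagged-sum MDP with the policies (4), and let $a_0$ be the second action. With probability $1/2$, the behavior chain moves with a label that the target cannot use. A maximal coupling matches the two holding masses, so the target then moves too, with a different label. By (6), the resulting pair is far. Theorem 4.1(ii) gives $\Pr_x(T_{\beta,\pi}>10^{-5}\Lambda)\ge1/4$.

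**Variance.** Let $v(s)$ equal $+1$ on half the tags and $-1$ on the others. Under every action, $\mathbb E[v(s')\mid s,a]=v(s)/2$. Set $r(s,a)=(1-\gamma/2)v(s)$. Then $Q^\pi(s,a)=v(s)$, $C\le3$, and
$$\delta_t=\gamma\big(v(s_{t+1})-v(s_t)/2\big).$$
Given the joint history and the current action, $\delta_t^2$ has mean $3\gamma^2/4$. With $N=\lfloor10^{-5}\Lambda\rfloor+1$, identity (1) yields
$$\operatorname{Var}_x(\hat\Delta)\ge\frac{3\gamma^2}{16}\sum_{t<N}(\gamma\lambda)^{2t}\ge\frac{3\gamma^2}{16}H\big(1-e^{-N/H}\big)\ge\frac{3\gamma^2}{32}\min\{10^{-5}\Lambda,H\}.\qquad∎$$
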